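# How Fast Can the Superstate Approximation of a POMDP Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Superstate MDP approximates a POMDP by keeping only the last $l$ action-observation pairs. Its worst-case value error is known to decay exponentially in $l$ when every Bayes update is a contraction, and it is known that the error need not decay at all. We study what lies between these cases, for finite unichain POMDPs whose Bayes update is defined for every belief. We first prove a gap theorem: either the update is a contraction over some fixed number of steps and the error is exponentially small, or the error is at least $c/l$ for every $l$. Accuracy $\epsilon$ therefore requires either $\mathrm{poly}(1/\epsilon)$ or $2^{\Omega(1/\epsilon)}$ superstates. Next, suppose that the observation channel is positive and all actions have the same transition graph. We show that an error which tends to zero is then $O(l^{-1/2^{|\mathcal S|-2}})$, and that this exponent is attained for every number $|\mathcal S|\ge2$ of hidden states. Finally, when the graph may depend on the action, 25 hidden states suffice to make the error tend to zero more slowly than any prescribed sequence.

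## 1 Introduction

An agent that cannot observe the state of its environment must in principle base its decisions on its entire history. A common shortcut is to keep the last $l$ actions and observations and treat this window as a Markov state. The resulting finite model, called the *Superstate MDP*, underlies several recent guarantees for reinforcement learning in POMDPs [11, 1, 9, 8]. Its size is exponential in $l$, so the usefulness of these guarantees depends on how quickly the approximation improves with $l$.

Anjarlekar, Etesami and Srikant [1] bound the value error uniformly over histories. They show that it decays exponentially if every Bayes update contracts total variation distance. They also describe a T-maze in which the error does not decay, and they suggest contraction over $k$ steps as a weaker hypothesis. This raises a question: *Which rates can the worst-case error of the Superstate MDP actually have? In particular, is some form of contraction necessary for the approximation to be scalable?*

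Two features of the problem make this question difficult:

- The Bayes update is nonlinear. Two beliefs that have almost merged can be driven apart by later observations, so the worst-case discrepancy is not submultiplicative in $l$.
- Arguments based on the Hilbert projective metric need the two filters to charge the same states. In the slow examples below, the filters can merge although their supports remain different.

Our contributions are as follows.

- **A gap between exponential decay and $1/l$:** The error is exponentially small if the $k$-step contraction condition holds for some $k$. Otherwise it is at least $c/l$ at every window length (Theorem 1). The condition suggested in [1] is thus necessary as well as sufficient, and rates such as $e^{-\sqrt l}$, $l^{-2}$ and $1/(l\log l)$ never occur.

- **The exact slowest rate for a fixed transition graph:** If the possible transitions do not depend on the action or observation, convergence implies a polynomial rate. The smallest possible exponent is exactly $2^{2-|\mathcal S|}$ (Theorem 2). This class contains every hidden Markov model with a positive observation channel.

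- **No slowest rate in general:** Once actions can change the graph, convergence can be arbitrarily slow, even with a positive channel and fixed numbers of states, actions and observations (Theorem 3).

- **Lower bounds for every window-based critic:** All our lower bounds hold for an arbitrary function of the window (Lemma 1). They cannot be avoided by changing the TD rule or the function class.

As in [1], the error is measured at the worst history. Such a history may be very unlikely, and our lower bounds do not apply to the expected error.

## 2 Related Work

**Finite-window approximation of POMDPs:** Kara and Yüksel [10, 11] bound the loss of window policies by filter stability terms. Their sample-path term is essentially our $\omega(l)$. Demirci, Kara and Yüksel [7] give mixing conditions under which it decays geometrically. Jordan and Kamgarpour [9] learn the Superstate MDP when the transition and observation kernels are positive. Huang et al. [8] weaken the hypothesis of [1] by assuming exponential decay of the belief discrepancy directly. These works give sufficient conditions for an exponential rate. We give a converse and determine how slow the convergence can be when the condition fails.

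**Filter stability:** Exponential forgetting under positivity or primitivity assumptions is classical [2, 12]. McDonald and Yüksel [13] obtain exponential forgetting in expectation from Dobrushin coefficients. Chigansky and van Handel [5] characterize unique ergodicity of the filter, a qualitative property of typical observation sequences. De Carvalho, Gallo and Garcia [6] study continuity with respect to the past for Markov chains in which all symbols but one are merged. Our results are quantitative and uniform over all action and observation sequences.

**Products of matrices:** Bochi and Gourmelon [4] characterize matrix families whose products have a uniform exponential gap between singular values. Their starting point is an exponential estimate, whereas we derive one from the hypothesis $\inf_l l\,\omega(l)=0$. The closest earlier technique is the bounded distortion argument for summable variations [16], discussed in Section 4.2. Our time-dependent sets of states are in the spirit of Blackwell's decomposition of inhomogeneous chains [3].

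**Tools used in the constructions:** Lemma 1 uses potential-based rewards [14]. Lemma 4 uses Rabin's device of storing the digits of a word in the state distribution of a probabilistic automaton and comparing them with a real threshold [15].

## 3 Problem Description and Prior Results

### 3.1 POMDP Model and Notation

- The sets $\mathcal S,\mathcal A,\mathcal Y$ of states, actions and observations are finite. The transition kernel is $\mathcal P(s'\mid s,a)$, the observation channel is $\Phi(y\mid s')$, and the discount factor $\gamma\in[0,1)$ is fixed.
- A *letter* is a pair $x=(a,y)$, and a history is a word in these letters. Set $M_x(s,s')=\mathcal P(s'\mid s,a)\Phi(y\mid s')$. For a word $w=x_1\cdots x_n$ of length $|w|=n$, write $M_w=M_{x_1}\cdots M_{x_n}$ and $M_{i,j}=M_{x_{i+1}}\cdots M_{x_j}$.
- Beliefs are row vectors, $e_s$ is the point mass at $s$, and $\|\cdot\|_{TV}=\frac12\|\cdot\|_1$. The number $\|e_sM_w\|_1$ is the likelihood of the observations in $w$, given its actions and the initial state $s$.
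- The smallest positive entry of the matrices $M_x$ is denoted by $m$.

The following assumption is in force throughout.

**Assumption 1.** (a) Every $M_x$ has positive row sums. (b) The chain $\bar{\mathcal P}=|\mathcal A|^{-1}\sum_a\mathcal P(\cdot\mid\cdot,a)$ has a single closed communicating class.

Part (a) says exactly that the Bayes update
$$K_w\pi=\frac{\pi M_w}{\|\pi M_w\|_1}$$
is defined for every belief $\pi$. The contraction hypothesis of [1] presupposes (a). It also implies (b), because filters started in two different closed classes stay at distance one. Note that the row sums of each $M_x$ lie in $[m,1]$.

### 3.2 The Superstate MDP and Its Worst-Case Error

Fix an initial belief $\pi_0$ and a reward $r(s,a)$. The belief after history $H$ is $\pi(H)=K_H\pi_0$, and $V^*$ is the optimal discounted value as a function of the belief. For a window length $l\ge1$, let $\mathcal G(H)$ consist of the last $l$ letters of $H$, or all of $H$ if $|H|\le l$.

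The states of the Superstate MDP are the words $B$ of length at most $l$. Under action $a$, it pays $\sum_s\pi(B)(s)r(s,a)$ and moves to $\mathcal G(B(a,y))$ with probability $\|\pi(B)M_{(a,y)}\|_1$. Its optimal value function is $\tilde V$. We study
$$\xi(l):=\sup_{\pi_0}\ \sup_{\|r\|_\infty\le1}\ \sup_H\ \big|V^*(\pi(H))-\tilde V(\mathcal G(H))\big|.$$
For given kernels $(\mathcal P,\Phi)$, this is the best bound that could appear in Theorem 2 of [1]. Constants in asymptotic notation may depend on the kernels and on $\gamma$.

### 3.3 The Known Bound

**Definition 1.** The POMDP is *$k$-step contractive* if there is $\rho\in(0,1)$ such that
$$\|K_w\pi-K_w\pi'\|_{TV}\le(1-\rho)\|\pi-\pi'\|_{TV}$$
for all beliefs $\pi,\pi'$ and all words $w$ of length $k$.

The case $k=1$ is the Uniform Filter Stability Condition of [1]. Under that condition, Theorem 2 of [1] implies $\xi(l)\le2(1-\rho)^l/(1-\gamma)^2$.

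## 4 Theoretical Results

Proofs are given in Appendix A.

### 4.1 What determines the error?

Define the worst-case discrepancy of the filter by
$$\omega(l):=\max_{|w|=l}\ \max_{\pi,\pi'}\ \|K_w\pi-K_w\pi'\|_{TV}.$$
Bayes' rule gives
$$K_w\pi=\sum_s\hat\pi(s)\,K_we_s,\qquad \hat\pi(s)=\frac{\pi(s)\|e_sM_w\|_1}{\|\pi M_w\|_1}.\tag{1}$$
More generally, $K_w$ maps a mixture of beliefs to a mixture of their images. Hence the maximum in $\omega(l)$ is attained at point masses. Also, $\omega$ is nonincreasing because $K_{uw}=K_w\circ K_u$.

The definition of $\xi$ involves only beliefs reached from a common $\pi_0$, while $\omega$ compares arbitrary priors. Nevertheless, the two quantities have the same order.

**Lemma 1.** *For all $l\ge1$,*
$$\frac{\omega(l)}4\le\xi(l)\le\frac{2\,\omega(l)}{(1-\gamma)^2}.$$
*The lower bound remains true if $\tilde V$ is replaced by any function of the superstate, which may depend on $\pi_0$ and $r$.*

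The upper bound is the standard argument of [1, 8]. The lower bound lets us transfer negative results from filters to values.

### 4.2 A Gap in the Possible Rates

A small value of $\omega$ yields contraction if no initial state is much more likely than another to produce the observations.

**Lemma 2.** *Let $T\subseteq\mathcal S$, and suppose that $\|e_sM_w\|_1\le R\|e_{s'}M_w\|_1$ for all $s,s'\in T$. Then, for all beliefs $\pi,\pi'$ supported on $T$,*
$$\|K_w\pi-K_w\pi'\|_{TV}\le R\,\omega(|w|)\,\|\pi-\pi'\|_{TV}.$$

Two filters that have read the same $j$ letters assign probabilities to the next observation that are at least $m$ and differ by at most $\omega(j)$. This gives the usual distortion estimate
$$\frac{\|e_sM_w\|_1}{\|e_{s'}M_w\|_1}\le\prod_{j<|w|}\Big(1+\frac{\omega(j)}m\Big).\tag{2}$$
Together with Lemma 2, it yields contraction when $l\,\omega(l)\to0$. It does not exclude a rate that is slow at most scales and fast at a few, and so it gives no lower bound for a specified window length. To obtain one, we bound likelihood ratios by induction on the number of states that remain possible.

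**Definition 2.** A *$k$-track* along $w=x_1\cdots x_n$ is a sequence of nonempty sets $T_0,\dots,T_n\subseteq\mathcal S$, each of size at most $k$, such that $s\in T_{j-1}$ and $M_{x_j}(s,s')>0$ imply $s'\in T_j$. Let $R_k$ be the supremum of $\|e_sM_w\|_1/\|e_{s'}M_w\|_1$ over all words $w$, all $k$-tracks along $w$, and all $s,s'\in T_0$.

Thus $R_1=1$, while $R_{|\mathcal S|}$ bounds every likelihood ratio.

**Lemma 3.** *Let $2\le k\le|\mathcal S|$ and $R_{k-1}<\infty$. If $\omega(n)\le m/(4nR_{k-1})$ for a single $n\ge1$, then*
$$R_k\le2m^{-J},\qquad J=n\big(1+\lceil n\log_2(1/m)\rceil\big).$$

These lemmas lead to our first main result.

**Theorem 1.** *Exactly one of the following holds.*

1. *The POMDP is $k$-step contractive for some $k$, and $\xi(l)\le2(1-\rho)^{\lfloor l/k\rfloor}/(1-\gamma)^2$ for all $l$.*
2. *There is $c>0$ such that $\xi(l)\ge c/l$ for all $l\ge1$.*

**Corollary 1.** *Let $|\mathcal A||\mathcal Y|\ge2$, and let $N(\epsilon)\in\mathbb N\cup\{\infty\}$ be the least number of states of a Superstate MDP with $\xi(l)\le\epsilon$. As $\epsilon\to0$, we have $N(\epsilon)\le\epsilon^{-O(1)}$ in case 1 and $N(\epsilon)\ge2^{c/\epsilon}$ in case 2.*

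### 4.3 Intuition about the Rate $1/l$

Consider one action and two states, $1$ and $\bot$. State $1$ persists with probability $1/3$, and $\bot$ is absorbing. Observations are binary, with $\Phi(1\mid1)=3/4$ and $\Phi(1\mid\bot)=1/4$.

The observation $1$ favors state $1$ by a factor of three, which exactly offsets its persistence probability. Each such observation adds $2/3$ to the odds of $\bot$, and each observation $0$ adds more. Hence
$$\omega(l)=\frac3{2l+3}.$$
The proof of Lemma 3 shows that this balance is the borderline case in general. Mass outside a track either decays exponentially relative to the mass inside it, or retains a posterior share of order at least $1/l$ on some window of length $l$.

### 4.4 How slow can convergence be on a fixed graph?

The preceding mechanism can be stacked. A transient state with posterior mass $\epsilon$ can feed a second transient state for about $\epsilon^{-1/2}$ steps, raising its mass to about $\epsilon^{1/2}$. Each additional state can therefore halve the exponent. The next theorem shows that nothing slower is possible on a fixed graph.

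**Theorem 2.** *Suppose that $|\mathcal S|\ge2$ and that all the matrices $M_x$ have the same zero pattern. If $\xi(l)\to0$, then*
$$\xi(l)=O\big(l^{-1/2^{|\mathcal S|-2}}\big).$$
*For every $|\mathcal S|\ge2$, there is a model with one action and a positive channel for which $\xi(l)=\Theta\big(l^{-1/2^{|\mathcal S|-2}}\big)$.*

The hypothesis holds whenever $\Phi>0$ and the support of $\mathcal P(\cdot\mid s,a)$ does not depend on $a$. For such models, Theorems 1 and 2 give a trichotomy: the error is exponentially small, or lies between $c/l$ and $Cl^{-1/2^{|\mathcal S|-2}}$, or is bounded away from zero.

### 4.5 How slow can convergence be in general?

When actions change the graph, the same states can amplify a discrepancy repeatedly. The next lemma builds a model in which blocks of length $n$ can amplify discrepancies of size about $50^{-n}$, for every $n$ in a chosen set $E$. Long intervals in $E$ create long memory, and long gaps in $E$ erase it.

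**Lemma 4.** *There is an absolute constant $p_*\ge1$ with the following property. For every $E\subseteq\mathbb N$, there is a POMDP with five states, three actions, two observations and $\Phi\ge1/3$ such that:*

*(a) If $E\cap[n,3n)=\emptyset$ for infinitely many $n$, then $\omega(l)\to0$.*

*(b) If $p_*\le p\le p'$ are integers and $E$ contains every integer in $[p,p']$, then $\omega(p')\ge50^{-p}/2$.*

Running two such models side by side, with interleaved gaps, gives a lower bound at every large window length.

**Theorem 3.** *For every positive sequence $f(l)\to0$, there is a POMDP satisfying Assumption 1, with 25 states, 9 actions, 4 observations and $\Phi\ge1/9$, such that*
$$\xi(l)\to0\qquad\text{and}\qquad\xi(l)\ge f(l)\ \text{ for all sufficiently large }l.$$

The sequence $f$ is encoded in the transition probabilities, which are irrational in general.

## 5 Conclusion

Under Assumption 1, multi-step contraction is exactly the condition for a Superstate MDP of polynomial size to achieve a given worst-case accuracy. Without it, the window must have length at least of order $1/\epsilon$. On a fixed graph, length $O(\epsilon^{-2^{|\mathcal S|-2}})$ suffices whenever the approximation converges, and this is tight. In general, convergence implies no rate at all. We have not determined the full set of exponents possible on a fixed graph, or the fewest states needed in Theorem 3.

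## References

[1] A. Anjarlekar, S. R. Etesami and R. Srikant. Scalable policy-based RL algorithms for POMDPs. *NeurIPS*, 2025. arXiv:2510.06540.

[2] R. Atar and O. Zeitouni. Lyapunov exponents for finite state nonlinear filtering. *SIAM J. Control Optim.* 35, 1997.

[3] D. Blackwell. Finite non-homogeneous chains. *Ann. of Math.* 46, 1945.

[4] J. Bochi and N. Gourmelon. Some characterizations of domination. *Math. Z.* 263, 2009.

[5] P. Chigansky and R. van Handel. A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains. *Ann. Appl. Probab.* 20, 2010.

[6] W. A. F. de Carvalho, S. Gallo and N. L. Garcia. Continuity properties of a factor of Markov chains. arXiv:1409.6168, 2014.

[7] Y. E. Demirci, A. D. Kara and S. Yüksel. Refined bounds on near optimality finite window policies in POMDPs and their reinforcement learning. arXiv:2409.04351, 2024.

[8] J. Huang, Z. Zhang, A. Velasquez, N. D. Bastian and J. Liu. Finite-time convergence and regret guarantees for neural reinforcement learning in POMDPs. arXiv:2611.07069, 2026.

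[9] P. Jordan and M. Kamgarpour. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024, 2026.

[10] A. D. Kara and S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *J. Mach. Learn. Res.* 23, 2022.

[11] A. D. Kara and S. Yüksel. Convergence of finite memory Q learning for POMDPs and near optimality of learned policies under filter stability. *Math. Oper. Res.* 48, 2023.

[12] F. Le Gland and L. Mevel. Exponential forgetting and geometric ergodicity in hidden Markov models. *Math. Control Signals Systems* 13, 2000.

[13] C. McDonald and S. Yüksel. Exponential filter stability via Dobrushin's coefficient. *Electron. Commun. Probab.* 25, 2020.

[14] A. Y. Ng, D. Harada and S. Russell. Policy invariance under reward transformations: theory and application to reward shaping. *ICML*, 1999.

[15] M. O. Rabin. Probabilistic automata. *Information and Control* 6, 1963.

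[16] P. Walters. Ruelle's operator theorem and $g$-measures. *Trans. Amer. Math. Soc.* 214, 1975.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

**Upper bound.** Fix $\pi_0$ and $r$, and let $\delta<\infty$ be the supremum of the error over $H$. The beliefs $\pi(H)$ and $\pi(\mathcal G(H))$ are within $\omega(l)$ in total variation. For each action, their expected rewards therefore differ by at most $2\omega(l)$, and their observation laws differ by at most $\omega(l)$ in total variation.

We also have $\mathcal G(Hx)=\mathcal G(\mathcal G(H)x)$ and $\|\tilde V\|_\infty\le1/(1-\gamma)$. Subtracting the two Bellman equations gives
$$\delta\le2\omega(l)+\gamma\delta+\frac{2\gamma\,\omega(l)}{1-\gamma},$$
which rearranges to the claim.

**Lower bound.** Let $\Omega$ be the supremum of $\|K_{uB}\pi_0-K_B\pi_0\|_{TV}$ over all $\pi_0$, all words $u$, and all words $B$ of length $l$.

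The belief $\pi_0\bar{\mathcal P}^n=|\mathcal A|^{-n}\sum_{|u|=n}\pi_0M_u$ is a mixture of the beliefs $K_u\pi_0$. By Assumption 1(b), its Cesàro averages converge to a distribution $\nu$ that does not depend on $\pi_0$. The map $K_B$ is continuous and takes mixtures to mixtures. Hence $\|K_B\nu-K_B\pi_0\|_{TV}\le\Omega$ for every $\pi_0$, and so $\omega(l)\le2\Omega$.

For $T\subseteq\mathcal S$, put $\psi=\mathbf 1_T-\frac12$ and
$$r(s,a)=\psi(s)-\gamma\sum_{s'}\mathcal P(s'\mid s,a)\psi(s').$$
Then $\|r\|_\infty\le1$. The expected discounted rewards telescope, so $V^*(\pi)=\pi(T)-\frac12$.

The histories $uB$ and $B$ have the same superstate. Any function of the superstate therefore has error at least $\frac12|(K_{uB}\pi_0)(T)-(K_B\pi_0)(T)|$ at one of them. Taking suprema gives an error of at least $\Omega/2\ge\omega(l)/4$. ∎

### A.2 Proof of Lemma 2

By symmetry, assume $\|\pi M_w\|_1\ge\|\pi'M_w\|_1$. For $s\in T$, the weights in (1) satisfy
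$$\hat\pi(s)-\hat\pi'(s)\le\big(\pi(s)-\pi'(s)\big)\frac{\|e_sM_w\|_1}{\|\pi M_w\|_1}\le R\big(\pi(s)-\pi'(s)\big)_+.$$
Thus $t:=\|\hat\pi-\hat\pi'\|_{TV}\le R\|\pi-\pi'\|_{TV}$. The vector $\hat\pi-\hat\pi'$ is $t$ times a difference of two probability vectors. By (1), $K_w\pi-K_w\pi'$ is $t$ times a difference of two mixtures of the beliefs $K_we_s$. Its norm is at most $t\,\omega(|w|)$. ∎

### A.3 Proof of Lemma 3

Write $R=R_{k-1}$.

**Step 1: Mass outside a $(k-1)$-track decays.** Let $U_0,\dots,U_J$ be a $(k-1)$-track along a word of length $J$. Let $s'\in U_0$, and let $s$ be any state. Let $v_j$ be the vector $e_sM_{0,j}$ with its coordinates in $U_j$ set to zero. Define
$$b_j=\|e_{s'}M_{0,j}\|_1,\qquad z_j=\|v_j\|_1/b_j.$$
We claim that $z_J\le1/2$.

Mass cannot leave the track. Hence $v_{i-1}M_{x_i}=v_i+g_i$, where $g_i\ge0$ is supported on $U_i$ and
$$\|g_i\|_1\le z_{i-1}b_{i-1}\le z_{i-1}b_i/m.$$
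For $j+n\le J$, it follows that
$$v_jM_{j,j+n}=v_{j+n}+\sum_{i=j+1}^{j+n}g_iM_{i,j+n}.$$

The ratio $b_{j+n}/b_i$ is an average of the numbers $\|e_tM_{i,j+n}\|_1$ over $t\in U_i$. By the definition of $R$, each of these numbers is at most $Rb_{j+n}/b_i$. Therefore
$$\|g_iM_{i,j+n}\|_1\le(R/m)\,z_{i-1}b_{j+n}.$$

If $v_j\ne0$, run one filter from $v_j/\|v_j\|_1$ and another from a point of $U_j$, both along $x_{j+1}\cdots x_{j+n}$. The second puts no mass outside $U_{j+n}$, so the first puts at most $\omega(n)$ there. This gives
$$z_{j+n}\le\omega(n)\Big(z_{j+n}+\frac Rm\sum_{i=j}^{j+n-1}z_i\Big).$$
The inequality also holds if $v_j=0$, since then $z_{j+n}=0$.

Because $\omega(n)\le m/(4nR)\le1/4$, we obtain $z_{j+n}\le\frac12\max_{j\le i<j+n}z_i$. For $j<n$ we have $z_j\le m^{-n}$. Induction yields $z_j\le2^{-\lfloor j/n\rfloor}m^{-n}$, and hence $z_J\le1/2$.

**Step 2: A large likelihood ratio produces a narrower track.** Let $T_0,\dots,T_N$ be a $k$-track, and put
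$$h_j(t)=\|e_tM_{j,N}\|_1,\qquad\Lambda_j=\max_{T_j}h_j\Big/\min_{T_j}h_j.$$
By deleting an initial segment, it suffices to bound $\Lambda:=\Lambda_0$ in the case where $\Lambda\ge\Lambda_j$ for all $j$.

Suppose that $\Lambda>2m^{-J}$. Since $\Lambda\le m^{-N}$, we have $N>J$. Choose $s,s'\in T_0$ attaining the maximum and minimum of $h_0$. Rescale all the $h_j$ by one factor so that $h_0(s)=\Lambda$ and $h_0(s')=1$. For every $j$,
$$\Lambda=\sum_{t\in T_j}M_{0,j}(s,t)h_j(t),\qquad1=\sum_{t\in T_j}M_{0,j}(s',t)h_j(t).\tag{3}$$

Let $U_j\subseteq T_j$ be the support of $e_{s'}M_{0,j}$. Positive entries of $M_{0,j}$ are at least $m^j$. For $j\le J$, the second identity in (3) therefore gives $h_j\le m^{-J}$ on $U_j$. The first gives $\max_{T_j}h_j\ge\Lambda>m^{-J}$. Thus $U_j\ne T_j$, and $U_0,\dots,U_J$ is a $(k-1)$-track to which Step 1 applies.

The second identity also gives $\min_{T_J}h_J\le1/b_J$. Since $\Lambda_J\le\Lambda$, we get $\max_{T_J}h_J\le\Lambda/b_J$. Now split the first sum in (3), at $j=J$, according to whether $t\in U_J$:
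$$\Lambda\le\|v_J\|_1\frac\Lambda{b_J}+m^{-J}\le\frac\Lambda2+m^{-J}.$$
This contradicts $\Lambda>2m^{-J}$. ∎

### A.4 Proof of Theorem 1 and Corollary 1

If $\inf_{l\ge1}l\,\omega(l)>0$, then case 2 holds by Lemma 1. Otherwise, start from $R_1=1$ and apply Lemma 3 successively, choosing a suitable $n$ each time. This gives $R_{|\mathcal S|}<\infty$.

The constant sequence $T_j=\mathcal S$ is a track along every word, so Lemma 2 applies with $T=\mathcal S$ and $R=R_{|\mathcal S|}$. Choosing $k$ with $R\,\omega(k)\le1/2$ shows that the POMDP is $k$-step contractive.

Any $k$-step contractive POMDP satisfies $\omega(l)\le(1-\rho)^{\lfloor l/k\rfloor}$. Lemma 1 then gives the bound in case 1, which is incompatible with case 2.

The corollary follows because the number of superstates lies between $(|\mathcal A||\mathcal Y|)^l$ and $(|\mathcal A||\mathcal Y|)^{l+1}$. ∎

### A.5 Proof of Theorem 2

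By Lemma 1, we may work with $\omega$. In this proof, $C$ denotes constants that depend only on the kernels.

**Step 1: Consequences of convergence.** The common zero pattern defines a directed graph with a single closed class $\mathcal C$. This class is aperiodic, since otherwise $\omega\equiv1$. Order the remaining strongly connected components as $D_1,\dots,D_d$, so that no edge leads to a component of smaller index. Note that $d\le|\mathcal S|-1$.

Put $b(w)=\max_{s\in\mathcal C}\|e_sM_w\|_1$. We claim the following.

- **(P1)** There is $R$ such that $\|e_sM_w\|_1\ge b(w)/R$ for all $s\in\mathcal C$ and all $w$. Consequently, $b(u)b(w)/R\le b(uw)\le b(u)b(w)$.
- **(P2)** For some $k$, every $K_w$ with $|w|=k$ is $\frac12$-Lipschitz on beliefs supported on $\mathcal C$.
- **(P3)** If $s,t$ lie in the same $D_i$, then $M_w(s,t)\le Cb(w)$ for all $w$.

By aperiodicity, there is $p$ such that every product of length $p$ has all entries on $\mathcal C\times\mathcal C$ at least $m^p$. This gives (P1) with $R=m^{-p}$ when $|w|\ge p$. For shorter words, all likelihoods lie in $[m^p,1]$. Property (P2) follows from (P1), Lemma 2 and $\omega\to0$.

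For (P3), suppose that $M_w(s,t)>2m^{-|\mathcal S|}b(w)$. Choose a possibly empty word $u$ of length at most $|\mathcal S|$ with $M_u(t,s)\ge m^{|\mathcal S|}$. Then $M_{wu}(s,s)\ge2b(w)\ge2b(wu)$. Along $(wu)^N$, the likelihood from $s$ is therefore at least $2^N$ times the likelihood from any state of $\mathcal C$. But (2) and $\omega\to0$ bound this ratio by $e^{o(N)}$, a contradiction.

The rest of the upper bound uses only the graph and (P1)–(P3). If $d=0$, then (P2) gives exponential decay, so assume $d\ge1$.

**Step 2: Two inequalities for the transient mass.** Fix a state $s$ and a word $x_1\cdots x_n$ with $n\ge4d^2$. Define
$$v_j=e_sM_{0,j},\qquad b_j=b(x_1\cdots x_j),\qquad z_j^i=\frac{v_j(D_i)}{b_j},\qquad F=\frac{\|v_n\|_1}{b_n}.$$
We have $mb_j\le b_{j+1}\le b_j$. Let $g_q$ be the total mass entering $\mathcal C$ from outside at step $q$. By (P1),
$$\|v_n\|_1\ge\sum_qg_q\frac{b(x_{q+1}\cdots x_n)}R\ge\frac{b_n}R\sum_q\frac{g_q}{b_q}.$$

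Every transient state has a path to $\mathcal C$ of length at most $|\mathcal S|$, and this path is available under every word. For $j\le n-|\mathcal S|$, it follows that
$$\sum_iz_j^i\le m^{-|\mathcal S|}\sum_{q=j+1}^{j+|\mathcal S|}\frac{g_q}{b_q}.$$
For the remaining $j$, the bound $\|v_n\|_1\ge m^{|\mathcal S|}\|v_j\|_1$ gives $\sum_iz_j^i\le m^{-|\mathcal S|}F$. Summing over $j$,
$$\sum_{j=0}^n\sum_{i=1}^dz_j^i\le CF.\tag{4}$$

Next let $t\le j$. Mass in $D_i$ at time $j$ either was there at time $t$ or entered later from a component of smaller index. By (P3) and (P1), one unit of mass in $D_i$ at time $q$ contributes at most $Cb_j/b_q$ to $v_j(D_i)$. Hence
$$z_j^i\le C\Big(z_t^i+\sum_{q=t}^{j-1}\sum_{i'<i}z_q^{i'}\Big).\tag{5}$$

**Step 3: Each component halves the exponent.** We prove by induction on $i$ that
$$z_j^i\le CFn^{-2^{1-i}}\qquad\text{for }in/d\le j\le n.\tag{6}$$
For $i=1$, average (5) over $0\le t\le j$ and use (4).

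For $i\ge2$, let $L=\lceil n^{2^{1-i}}\rceil$, which is at most $n/d$. Average (5) over $j-L<t\le j$. All times involved are at least $(i-1)n/d$, so (4) and the induction hypothesis give
$$z_j^i\le C\big(F/L+LFn^{-2^{2-i}}\big)\le CFn^{-2^{1-i}}.$$

Taking $j=n$ in (6) and dividing by $F$ shows that the posterior mass outside $\mathcal C$ is at most $Cn^{-\alpha}$, where $\alpha=2^{1-d}$. By (1), this holds for every prior.

Now run two filters along a word of large length $l$, and let $\Delta_j$ be their distance at time $j$. For $j\ge l/2$, conditioning either belief on $\mathcal C$ moves it by at most $Cl^{-\alpha}$. Every $K_w$ with $|w|=k$ is $m^{-k}$-Lipschitz by Lemma 2. Property (P2) therefore gives
$$\Delta_{j+k}\le\Delta_j/2+Cl^{-\alpha}.$$
Iterating over the last $\lfloor l/(2k)\rfloor$ blocks of length $k$ yields $\omega(l)\le Cl^{-\alpha}$. Since $d\le|\mathcal S|-1$, the upper bound follows.

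**Step 4: Sharpness.** Take one action and states $1,\dots,d,\bot$, where $d=|\mathcal S|-1$. State $\bot$ is absorbing. State $i$ moves to each of $i$, $i+1$ and $\bot$ with probability $1/3$, where $d+1$ means $\bot$.

The observations are $0,1,\dots,d$. Put $\phi=1/(4d)$. For $y\ge1$, let $\Phi(y\mid i)=3\phi$ if $1\le i\le y$, and let $\Phi(y\mid s)=\phi$ for all other states. The remaining probability goes to observation $0$, so $1/4\le\Phi(0\mid i)\le\Phi(0\mid\bot)=3/4$.

Here $\mathcal C=\{\bot\}$ and $D_i=\{i\}$. Properties (P1) and (P2) are trivial, and (P3) holds because $\Phi(y\mid i)/3\le\Phi(y\mid\bot)$ for every $y$. Steps 2 and 3 give $\omega(l)\le Cl^{-\alpha}$.

For the lower bound, fix an integer $N\ge1$ and put
$$n_i=N^{2^{d-i}},\qquad p_1=1,\qquad p_i=n_2\cdots n_i.$$
Since $n_i^2=n_{i-1}$, we have $n_ip_i=n_1$ for all $i$. Consider the word with phases $y=1,\dots,d$, in which phase $y$ consists of $n_y$ copies of observation $y$.

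Let $z_j=\phi^{-j}e_1M_{0,j}$. Then $z_j(1)=1$ throughout. During phase $y$, for $i\ge2$,
$$z_j(i)=\begin{cases}z_{j-1}(i)+z_{j-1}(i-1),&i\le y,\\[2pt]\frac13\big(z_{j-1}(i)+z_{j-1}(i-1)\big),&i>y.\end{cases}$$
By induction on $i$, we have $z_j(i)\ge p_i$ from the end of phase $i$ onward.

A second induction on $i$ gives $z_j(i)\le Cp_{\min(i,y)}$ up to the end of phase $y$. Indeed, before phase $i$, coordinate $i$ is at most half the running maximum of coordinate $i-1$. From the start of phase $i$, at most $dn_i$ steps remain, and each adds at most $Cp_{i-1}$.

Step $j$ increases coordinate $\bot$ by at most $\sum_iz_{j-1}(i)$. The final total mass is therefore at most $C\sum_yn_yp_y\le Cn_1$. The final posterior of state $d$ is at least $p_d/(Cn_1)=1/(CN)$, whereas it is zero for the filter started at $\bot$.

The word has length at least $n_1=N^{1/\alpha}$. Taking $N=\lceil l^\alpha\rceil$ and using monotonicity gives $\omega(l)\ge l^{-\alpha}/C$. ∎

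### A.6 Proof of Lemma 4

**The model.** Put $\kappa=1/2500$ and
$$\theta=\sum_{n\ge0}\theta_n5^{-n-1},\qquad\theta_n=\begin{cases}1,&n\in E,\\3,&n\notin E.\end{cases}$$
The fractional part of $5^n\theta$ lies in $[\frac14,\frac7{20}]$ if $n\in E$, and in $[\frac{13}{20},\frac34]$ otherwise.

The states are a timer $\tau$, a sink $\bot$, and three *carriers*, which are the unordered pairs of bits $\{\beta,\beta'\}$. The two bits are treated symmetrically, so we may label them in calculations. Let $\iota$ be the carrier distribution in which $\beta=0$ and $\beta'$ is uniform. Define
$$\psi(\beta,\beta')=\tfrac12-\tfrac14(\beta-\theta)(\beta'-\theta)\in[\tfrac14,\tfrac34].$$

The actions are the digits $1$ and $3$, and a closing action $\#$.

- Under a digit $a$, a carrier moves to $\bot$ with probability $1/2$. Otherwise, each of its bits $\beta$ is independently replaced by a bit with mean $(\beta+a)/5$. The timer stays with probability $\kappa$ and otherwise moves to $\bot$. The sink stays.
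- Under $\#$, a carrier moves to a fresh sample from $\iota$ with probability $\psi$, and otherwise to $\tau$. The timer moves to a sample from $\iota$ with probability $1/2$ and otherwise stays. The sink moves to $\tau$.

Observations are binary. Observation $1$ has probability $2/3$ at carriers and $1/3$ elsewhere. Dividing $M_{(a,y)}$ by $\Phi(y\mid\bot)$ does not change the filter. After this division, mass arriving at a carrier is multiplied by $2$ if $y=1$ and by $1/2$ if $y=0$. Other mass is unchanged.

**The block maps.** Immediately after $\#$, every belief has the form $(z\iota+e_\tau)/(1+z)$ with $0\le z\le6$. A *block of order $n$* consists of $n\ge0$ digit steps followed by a $\#$ step, together with their observations.

For a given block, let $c_j=4^{-N_j}$, where $N_j$ counts the zeros among its first $j$ observations. Let $\chi\in\{2,\frac12\}$ be the factor of its last observation. Let $q$ be the mean of $\psi$ after the $n$ bit updates, starting from $\iota$.

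Starting from $z\iota+e_\tau$, the masses after the digit steps are $zc_n$ on the carriers, $\kappa^n$ on $\tau$, and $1-\kappa^n+\frac z2\sum_{j<n}c_j$ on $\bot$. The whole block therefore acts by
$$g(z)=\frac{\lambda z+\delta}{D+Lz},$$
where
$$\lambda=\chi qc_n,\qquad\delta=\frac{\chi\kappa^n}2,\qquad D=1-\frac{\kappa^n}2,\qquad L=(1-q)c_n+\frac12\sum_{j<n}c_j.$$
In particular,
$$0<\lambda\le2q\le\tfrac32,\qquad\tfrac14\kappa^n\le\delta\le\kappa^n,\qquad\tfrac12\le D\le1,\qquad\tfrac14\le L\le n+1.\tag{7}$$

After digits $a_1,\dots,a_n$, the two bits are independent, with means $v=\sum_ia_i5^{i-n-1}$ and $v+5^{-n}/2$. Writing $\varphi=5^n(\theta-v)$, we obtain
$$2q=1+\tfrac12\,25^{-n}\varphi\big(\tfrac12-\varphi\big).$$
The number $\varphi$ is congruent to $5^n\theta$ modulo one. It equals the fractional part of $5^n\theta$ when the digits are $\theta_{n-1},\dots,\theta_0$. This gives three facts.

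- **(B1)** Every block of order $n$ has $\lambda\le1+25^{-n}/32$.
- **(B2)** If $n\notin E$, every block of order $n$ has $\lambda\le1-25^{-n}/40$, since $\varphi\ge13/20$ or $\varphi\le-1/4$.
- **(B3)** If $n\in E$, the block with digits $\theta_{n-1},\dots,\theta_0$ and all observations equal to $1$ has $\lambda\ge1+25^{-n}/40$.

**Proof of (a).** Suppose that $\omega(l)\not\to0$. Align maximizing words at their right ends and take a diagonal subsequence. By compactness and continuity of the updates, there is a left-infinite word along which two belief trajectories end at different beliefs.

After $n$ consecutive digit steps, the posterior mass outside $\bot$ is at most $2/(n+2)$ for a filter started at a carrier, and at most $\kappa^n$ for one started at $\tau$. If $\#$ occurs only finitely often, both trajectories therefore equal $e_\bot$ in the distant past. They then coincide, a contradiction.

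So $\#$ occurs infinitely often. Discard the letters after its last occurrence, and index the blocks by $i\le0$. We obtain trajectories $z_i=g_i(z_{i-1})$ and $z_i'=g_i(z_{i-1}')$ in $(0,6]$, with $z_0\ne z_0'$. Put
$$d_i=|z_i-z_i'|,\qquad\Delta_i=|\log z_i-\log z_i'|.$$

For each block,
$$\frac{d\log g}{d\log z}=\frac{\lambda z}{\lambda z+\delta}-\frac{Lz}{D+Lz}.$$
On $(0,6]$, the absolute value of this expression is bounded by a constant less than one that depends on the block. Hence $\Delta_i\le\Delta_{i-1}$.

Also, each $g$ maps $[0,6]$ into a compact subset of $(0,\infty)$. If some block occurred infinitely often, then $\Delta_i$ would be uniformly bounded just after its occurrences and would shrink by a fixed factor at each of them. This would force $\Delta_0=0$. Therefore the block orders tend to infinity as $i\to-\infty$.

Choose $n$ larger than the order of block $0$, with $E\cap[n,3n)=\emptyset$, and put $\eta=25^{-3n}$. Let $i_*$ be the earliest block of order less than $n$. Every earlier block has order at least $n\ge1$, and that order is either outside $E$ or at least $3n$. By (B1), (B2) and (7), such a block satisfies $\lambda\le(1+\eta)D$ and $L\delta\le D^2$.

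Since $\max(z_{i-1},z_{i-1}')\ge d_{i-1}$, for $i<i_*$ we get
$$d_i=\frac{|\lambda D-L\delta|\,d_{i-1}}{(D+Lz_{i-1})(D+Lz_{i-1}')}\le\frac{(1+\eta)d_{i-1}}{1+d_{i-1}/4}.$$
The map on the right is increasing, and its iterates starting from $6$ converge to $4\eta$. Infinitely many blocks precede $i_*$, so $d_{i_*-1}\le4\eta$.

For block $i_*$, (7) gives $|(\log g)'|\le\max(\lambda/\delta,L/D)\le6\kappa^{-n}$. Hence
$$\Delta_0\le\Delta_{i_*}\le24\,\eta\,\kappa^{-n}=24\,(4/25)^n.$$
Since $n$ can be arbitrarily large, $\Delta_0=0$, a contradiction.

**Proof of (b).** Here $C$ denotes absolute constants. For $p\le n\le p'$, let $g_n$ be the block in (B3), and let $\lambda_n$ be its coefficient. Put $t_n=50^{-n}$, so that $\kappa^n=t_n^2$.

We build a word using a reference number $\bar z$, initially $t_{p'+1}$. For $n=p',p'-1,\dots,p$ in turn, repeat block $g_n$ and multiply $\bar z$ by $\lambda_n$ at each repetition, stopping when $\bar z\ge t_n$. Throughout stage $n$, we have $t_n/50\le\bar z\le2t_n$. Each stage uses at least one block, and by (B3) it uses at most $C25^n$.

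If $z\in[\bar z/2,4\bar z]$ during stage $n$, then (7) gives
$$\Big|\log\frac{g_n(z)}{\lambda_nz}\Big|\le\frac{\kappa^n}z+\kappa^n+(n+1)z\le Cn50^{-n}.$$
The sum of these bounds over all blocks is at most $C\sum_{n\ge p}n2^{-n}$. Choose $p_*$ so that this is at most $\log1.1$ whenever $p\ge p_*$.

Start two filters at $z=t_{p'+1}$ and $z'=2t_{p'+1}$. By induction over the blocks, they stay within a factor $1.1$ of $\bar z$ and $2\bar z$, respectively. At the end, $z'-z\ge0.7t_p$ and $z,z'\le4.4t_p$. Their total variation distance is
$$\frac{z'-z}{(1+z)(1+z')}\ge\frac{t_p}2.$$
The word has length greater than $p'$, so $\omega(p')\ge50^{-p}/2$. ∎

### A.7 Proof of Theorem 3

Replacing $f(l)$ by $\sup_{j\ge l}f(j)$, we may assume that $f$ is nonincreasing. Choose integers $l_1\ge\max(p_*,3)$ and $l_{k+1}\ge4l_k$ such that
$$f(l_{k+1})\le50^{-4l_k}/8.$$
Let $I_k$ be the set of integers in $[4l_k,l_{k+2}]$. Let $E$ be the union of the $I_k$ over odd $k$, and let $E'$ be the union over even $k$.

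The set containing $I_k$ has no element strictly between $l_{k+2}$ and $4l_{k+2}$. Both sets therefore satisfy the hypothesis of Lemma 4(a), with $n=l_{k+2}+1$.

Run the two models of Lemma 4 independently, taking pairs as states, actions and observations. The product has 25 states, 9 actions, 4 observations and $\Phi\ge1/9$. Its filters from point masses are product measures, so
$$\max(\omega_E,\omega_{E'})\le\omega\le\omega_E+\omega_{E'}.$$
In particular, $\omega(l)\to0$. Assumption 1(a) holds because $\Phi>0$. Assumption 1(b) holds because two closed classes would give $\omega\equiv1$. Lemma 1 now shows that $\xi(l)\to0$.

Finally, for $l_{k+1}\le l\le l_{k+2}$, Lemmas 1 and 4(b) give
$$\xi(l)\ge\frac{\omega(l_{k+2})}4\ge\frac{50^{-4l_k}}8\ge f(l_{k+1})\ge f(l).$$
These intervals cover every $l\ge l_2$. ∎

## Appendix B: The Role of the Assumptions

### B.1 Dobrushin Coefficients Do Not Control the Worst Case

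For a stochastic kernel $Q$, let $\delta(Q)$ be the smallest overlap between two of its rows. In [1], the inequality $(1-\delta(\mathcal P))(1-\delta(\Phi))<1$ is offered as a sufficient condition for one-step contraction.

The model of Section 4.3 has $\delta(\mathcal P)=2/3$ and $\delta(\Phi)=1/2$, so it satisfies this inequality. It also satisfies the stronger inequality $(1-\delta(\mathcal P))(2-\delta(\Phi))<1$, which gives exponential stability in expectation [13]. Yet $\xi(l)=\Theta(1/l)$. Thus neither inequality implies $k$-step contraction for any $k$.

### B.2 Counterexamples without Assumption 1

Part (b) is needed to compare $\xi$ with $\omega$. If there are two states, the state never changes, and the observations are uninformative, then $\xi\equiv0$ and $\omega\equiv1$.

Part (a) is needed for the gap in $\omega$. Without it, define $\omega$ using only priors under which the word is possible. Fix $k\ge2$ and take states $1,\dots,k+1,\bot,g,b$. The observation is $1$ on $\{g,b\}$ and $0$ elsewhere. There are two actions, and both send $\bot,g,b$ to $\bot$.

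- Under *wait*, state $i$ moves to each of $i$, $i+1$ and $\bot$ with probability $1/3$, where $k+2$ means $\bot$.
- Under *test*, state $1$ moves to $g$, and states $2,\dots,k+1$ move to $b$.

After $l$ waits, every posterior is within $(2/3)^l$ of $e_\bot$. Every other possible word of length $l$ leads to $e_\bot$, except for $l-1$ waits followed by a test with observation $1$.

For that word, the posterior is supported on $\{g,b\}$. The probability of $g$ is $1/\sum_{i=0}^k\binom{l-1}i$ from state $1$, and zero from states $2,\dots,k+1$. Hence $\omega(l)=\Theta(l^{-k})$, a rate that cannot occur under Assumption 1.
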